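# Strictly convex regularizations, monotone operators and cycles of proximal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Humes and Silva proved that the accumulation points of the proximal point method minimize a convex function when the quadratic term is replaced by $\alpha_i\phi$. Here $\phi$ is any lower semi-continuous, strictly convex function with null gradient at the origin, and $\{\alpha_i\}$ is any bounded positive sequence. We ask how much of this depends on the problem being one of minimization. In $\mathbb R^n$, $n\ge2$, we show that their conclusion extends to all maximal monotone operators if and only if the level sets of $\phi$ are dilations of one another. For every other $\phi$, the method cycles on a skew linear problem with two arbitrarily close parameter values. For a given maximal monotone operator, the conclusion holds for all $\phi$ if and only if the operator is cyclically quasimonotone. We also determine which of the associated augmented Lagrangians keep their accumulation point property on monotone variational inequalities.*

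Keywords: Proximal point methods, monotone operators, homothetic functions, augmented Lagrangians.

## 1. INTRODUCTION

The classical Proximal Point Method (PPM) applies equally to convex functions and to maximal monotone operators [17]. Humes and Silva [8] studied the iteration

$$x^{i+1}=\operatorname*{argmin}_x\{f(x)+\alpha_i\phi(x-x^i)\},$$

which they called the $\phi$-PPM, and showed that its accumulation points minimize $f$. Their theorem allows regularizations of any shape, even with bounded domain, and its positive parameters need only be bounded from above. They point out that they treat minimization only, and their proof rests on the decrease of $f$.

It is natural to ask *for which regularizations, and for which operators, this theorem survives when $\partial f$ is replaced by a maximal monotone operator $T$.*

Earlier work gives sufficient conditions. Luque [11] analyzed nonlinear proximal methods that preserve the direction of the classical step, as happens when $\phi$ depends only on the Euclidean norm. The closest work is that of Laude and Patrinos [9]. They keep the parameter fixed, take $\phi$ finite, smooth, strictly convex and supercoercive, and prove convergence along subsequences by a Fejér argument in the dual space. Powers of norms are studied, for minimization, in [14]. We know of no earlier necessary and sufficient condition for variable parameters.

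We answer both parts of the question, for exact steps in $\mathbb R^n$, $n\ge2$, with no hypothesis on $\phi$ beyond those of [8]. The regularizations that serve for every $T$ are those with homothetic level sets. The operators that accept every $\phi$ are the cyclically quasimonotone ones. If all the equations $y\in T(x)$ are considered, only subdifferentials remain. In this sense the restriction made in [8] cannot be lifted.

Section 2 proves that homothety is sufficient. Section 3 proves that it is necessary, and then considers slowly varying parameters. Section 4 characterizes the operators, Section 5 treats augmented Lagrangians, and Section 6 discusses a remedy and the limits of the results.

## 2. THE $\phi$-PPM AND HOMOTHETIC REGULARIZATIONS

The following assumptions hold throughout.

ASSUMPTION 1: $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone.

ASSUMPTION 2: $\phi:\mathbb R^n\to(-\infty,\infty]$ is lower semi-continuous (lsc) and strictly convex on its domain. It is differentiable at $0$, with $\phi(0)=0$ and $\nabla\phi(0)=0$.

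We write $L_r=\{\phi\le r\}$ and $\psi=\phi^*$, and use two groups of known facts.

**(F1)** ([8], Sect. 2 and Lemma 1.) The sets $L_r$ are compact. We have $\phi(z^i)\to0$ if and only if $z^i\to0$, and in that case any $w^i\in\partial\phi(z^i)$ tend to $0$.

**(F2)** ([15], Sects. 23, 25 and 26.) The range of $\partial\phi$ is $U=\operatorname{int}\operatorname{dom}\psi$. The function $\psi$ is $C^1$ on $U$, and $\|\nabla\psi\|\to\infty$ at the boundary of $U$. For $w\in U$, the relations $w\in\partial\phi(z)$ and $z=\nabla\psi(w)$ are equivalent. Since $0\in\operatorname{int}\operatorname{dom}\phi$ and $\partial\phi(0)=\{0\}$, the level sets of $\psi$ are compact and $\psi(w)>\psi(0)=0$ for $w\ne0$.

**$\phi$-PPM for the operator $T$**

*Let $0<\alpha_i\le\tilde\alpha$. Given $x^i$, find $x^{i+1}$ and $u^{i+1}$ such that*

$$u^{i+1}\in\alpha_i\partial\phi(x^{i+1}-x^i),\qquad -u^{i+1}\in T(x^{i+1}).\tag{1}$$

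As $\partial\phi$ is strictly monotone, there is at most one $x^{i+1}$. It exists, for instance, if $x^i\in\operatorname{dom}T$ and $\phi$ is supercoercive, because $T+\alpha_i\partial\phi(\cdot-x^i)$ is then maximal monotone and coercive. Our statements concern any infinite sequence satisfying (1).

The conditions $u^{i+1}=0$, $x^{i+1}=x^i$ and $0\in T(x^i)$ are equivalent. Once they hold, the sequence stays constant. Convexity and monotonicity give

$$\langle u^{i+1},x^{i+1}-y\rangle\ge\alpha_i\big[\phi(x^{i+1}-x^i)-\phi(y-x^i)\big]\quad\text{for all }y,\tag{2}$$

$$\langle u^i-u^l,x^i-x^l\rangle\le0\quad\text{for all }i,l\ge2.\tag{3}$$

DEFINITION 1: The pair $(T,\phi)$ is *sound* if, for every bounded positive sequence $\{\alpha_i\}$, all accumulation points of every sequence satisfying (1) are zeros of $T$.

Theorem 1 of [8] says that $(\partial f,\phi)$ is sound when $f$ is proper, lsc, convex and bounded from below. It also says that $x^{i+1}\to\bar x$ along any subsequence on which $x^i\to\bar x$. This second assertion holds for every sound pair, by (F1) and (2) with $y=\bar x$.

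DEFINITION 2: The function $\phi$ is *homothetic* if the sets $L_r$, $r>0$, are positive multiples of one another.

LEMMA 1: *Let $\phi$ be homothetic and let $h$ be the support function of $L_1$. Then $L_1$ is strictly convex and $h$ is $C^1$ off the origin. If $z\ne0$ and $w\in\partial\phi(z)$, then $z$ is a positive multiple of $\nabla h(w)$.*

*Proof:* For small $r$, the set $L_r$ lies in $\operatorname{int}\operatorname{dom}\phi$, where $\phi$ is continuous. The midpoint of two distinct points of $L_r$ has value less than $r$, so it is interior to $L_r$. Thus $L_r$, and with it $L_1$, is strictly convex. Hence $h$ is $C^1$ off the origin, and $\nabla h(w)$ is the only maximizer of $\langle w,\cdot\rangle$ on $L_1$.

Finally, $w\neq0$, and $z$ maximizes $\langle w,\cdot\rangle$ on $L_{\phi(z)}$, which is a multiple of $L_1$. □

Our replacement for the decrease of $f$ is the dual estimate that underlies [9]. If $\Psi$ is convex and $x^i-x^{i-1}$ is a positive multiple of $\nabla\Psi(u^i)$, then (3) yields

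$$\Psi(u^{i-1})-\Psi(u^i)\ge\langle\nabla\Psi(u^i),u^{i-1}-u^i\rangle\ge0.\tag{4}$$

The next lemma needs neither strict convexity of $\Psi$ nor an upper bound on the steps.

LEMMA 2: *Let $\Psi$ be convex, and $C^1$ near a compact set $K$ on which $\nabla\Psi\ne0$. Let $\{(x^i,u^i)\}$ satisfy (3), with*

$$u^i\in K,\qquad x^i-x^{i-1}=s_i\nabla\Psi(u^i),\qquad s_i\ge s>0.$$

*Then $\|x^i\|\to\infty$.*

*Proof:* For $a,b\in K$,

$$\Psi(a)=\Psi(b),\quad\langle\nabla\Psi(b),a-b\rangle\ge0\quad\Longrightarrow\quad\nabla\Psi(a)=\nabla\Psi(b).\tag{5}$$

Indeed, $b$ minimizes $\Psi-\langle\nabla\Psi(b),\cdot\rangle$, and the value at $a$ is no larger.

Put $e^i=\nabla\Psi(u^i)$. By (4), $\Psi(u^i)$ converges and $\langle e^i,u^{i-1}-u^i\rangle\to0$. Applying (5) to the accumulation points of $(u^{i-1},u^i)$, we get $e^i-e^{i-1}\to0$.

Suppose, by contradiction, that $(x^i,u^i)\to(\bar x,\bar u)$ along an index set $\mathcal K$. Let $e=\nabla\Psi(\bar u)$. Fix $M$ and $l$, and put $S_i=s_{i+1}+\dots+s_{i+M}\ge Ms$. The limits just obtained imply that, along $\mathcal K$,

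$$\frac{x^{i+M}-x^i}{S_i}\to e,\qquad\langle u^{i+M},e\rangle\to\langle\bar u,e\rangle.$$

By (3),

$$\langle u^{i+M}-u^l,x^{i+M}-x^i\rangle\le\langle u^{i+M}-u^l,x^l-x^i\rangle\le\operatorname{diam}(K)\,\|x^l-x^i\|.$$

Divide by $S_i$, pass to the limit along $\mathcal K$, and then let $M\to\infty$. This gives $\langle e,u^l-\bar u\rangle\ge0$ for every $l$.

By (5), $\nabla\Psi$ equals $e$ at every accumulation point of $\{u^l\}$, so $e^l\to e$. Therefore $\langle e,x^l-x^{l-1}\rangle\ge s\|e\|^2/2$ for large $l$. This contradicts the existence of $\bar x$. □

THEOREM 1: *Let $\phi$ be homothetic. For any sequence generated by the $\phi$-PPM, $u^i\to0$ or $\|x^i\|\to\infty$. In particular, $(T,\phi)$ is sound for every maximal monotone $T$.*

*Proof:* We may assume that no $u^i$ vanishes. Since $\nabla h$ is constant along rays, Lemma 1 gives $x^i-x^{i-1}=s_i\nabla h(u^i)$ with $s_i>0$, whatever the parameters are. By (4), $h(u^i)$ decreases to some $c\ge0$. If $c=0$, then $u^i\to0$.

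If $c>0$, the $u^i$ lie in the compact set $\{c\le h\le h(u^2)\}$. The subgradients $u^{i+1}/\alpha_i$ are then bounded away from zero. By (F1), so are the steps, and hence the $s_i$. Lemma 2 gives $\|x^i\|\to\infty$.

Soundness follows because the graph of $T$ is closed. □

## 3. CYCLES AND THE PARAMETER SEQUENCE

When $\phi$ is not homothetic, a change of parameter can alter the direction of the step as well as its length. We need this fact in a precise form.

LEMMA 3: *Let $n=2$ and $\delta>0$, and suppose that $\phi$ is not homothetic. There are $w_0\in U\setminus\{0\}$ and $\tau_0\in[(1+\delta)^{-1},1)$ such that $\{\psi\le\psi(w_0)\}\subset U$ and the vectors $\nabla\psi(w_0)$, $\nabla\psi(\tau_0w_0)$ are linearly independent.*

*Proof:* See the appendix. □

The idea of the next proof is familiar from switched systems [10]: alternating between two conservative planar motions can supply energy. We adjust the supply so that it cancels the dissipation of the implicit steps exactly.

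THEOREM 2: *Let $n\ge2$ and $\delta>0$, and suppose that $\phi$ is not homothetic. There are a two-dimensional subspace $E$, a right-angle rotation $J$ of $E$, and $\varepsilon>0$ with the following property. For the maximal monotone operator*

$$T(x)=\varepsilon Jx+E^\perp\quad(x\in E),\qquad T(x)=\emptyset\quad(x\notin E),$$

*whose only zero is the origin, the $\phi$-PPM generates a periodic sequence of nonzero points. The parameters are periodic and take at most two values, both in $[1,1+\delta]$.*

*Proof:*

1. *Reduction to the plane.* Two of the sets $L_r$ have gauges whose ratio is not constant. Choose a plane $E$ through the origin containing two points at which the ratio differs. Then $\phi|_E$ satisfies Assumption 2 and is not homothetic. Since $E$ meets $\operatorname{int}\operatorname{dom}\phi$, the subdifferential of $\phi|_E$ is the projection of $\partial\phi$ onto $E$ ([15], Th. 23.9). So (1) for $T$ is equivalent to (1) for $\varepsilon J$ and $\phi|_E$. The graph of $T$ is a monotone subspace of dimension $n$, so $T$ is maximal. We may therefore assume that $n=2$.

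2. *One backward step.* Take $w_0,\tau_0$ from Lemma 3. Of the two right-angle rotations, let $J$ be the one for which

$$\langle\nabla\psi(w_0),J\nabla\psi(\tau_0w_0)\rangle<0.\tag{6}$$

Angles will be measured in the sense of $J$. Let $c=\psi(w_0)$. By compactness, there is $c'>c$ with $\{\psi\le c'\}\subset U$. Let $G$ bound $\|\nabla\psi\|$ on this set, and put $A=\{c/2\le\psi\le c'\}$.

For $w\in A$ and $t\in[\tau_0,1]$, consider $w^+=w+\varepsilon J\nabla\psi(tw)$. Convexity and the uniform continuity of $\nabla\psi$ near $A$ give, uniformly in $(w,t)$,

$$0\le\psi(w^+)-\psi(w)-\varepsilon\langle\nabla\psi(w),J\nabla\psi(tw)\rangle\le o(\varepsilon).\tag{7}$$

Moreover, $\langle Jw,w^+\rangle=\varepsilon\langle w,\nabla\psi(tw)\rangle$, and $\langle w,\nabla\psi(tw)\rangle\ge\psi(tw)/t>0$. Hence there are $0<a<b$ such that, for small $\varepsilon$, the angle from $w$ to $w^+$ lies in $[a\varepsilon,b\varepsilon]$.

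3. *A family of polygonal paths.* Put $s_1=2\pi/b$ and $s_2=2\pi/a$. By (6), there are $\eta>0$ and a closed ball $B\subset\{c/2<\psi<c'\}$, centered at $w_0$, on which

$$\langle\nabla\psi(w),J\nabla\psi(\tau_0w)\rangle\le-\eta.$$

Choose $\rho\in(0,1)$ so that $\rho s_2G$ is less than the radius of $B$. For a large integer $N$ and $(\tau,s)\in[\tau_0,1]\times[s_1,s_2]$, set $\varepsilon=s/N$, $m=\lfloor\rho N\rfloor$, and

$$w_{j+1}=w_j+\varepsilon J\nabla\psi(t_jw_j),\qquad t_j=\begin{cases}\tau,&0\le j<m,\\1,&m\le j<N.\end{cases}$$

The points $w_0,\dots,w_m$ lie in $B$. By (7), each later step taken from $A$ increases $\psi$ by an amount between $0$ and $o(1/N)$. By induction, for large $N$ all the points lie in $A$, and $\psi(w_N)-\psi(w_m)\to0$ uniformly in $(\tau,s)$.

4. *Closing the path.* Let $H(\tau,s)=\psi(w_N)-c$. Let $W(\tau,s)$ be the sum of the $N$ angles, minus $2\pi$. Both functions are continuous, and

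$$W(\tau,s_1)\le0\le W(\tau,s_2).$$

By (7), uniformly in $s$,

$$H(1,s)\ge0,\qquad H(\tau_0,s)\le-\eta\rho s_1+o(1).$$

Fix $N$ so large that the last bound is negative. The Poincaré–Miranda theorem [12] states that two continuous functions on a rectangle, with these signs on opposite sides, have a common zero. At that zero, $w_N$ lies on the ray through $w_0$ and $\psi(w_N)=\psi(w_0)$. As $\psi$ increases strictly along rays in $U$, we have $w_N=w_0$.

5. *The cycle.* Put $y_j=\varepsilon^{-1}Jw_j\ne0$. Then $\varepsilon Jy_j=-w_j$ and $y_j-y_{j+1}=\nabla\psi(t_jw_j)$. In other words,

$$w_j\in t_j^{-1}\partial\phi(y_j-y_{j+1}),\qquad-w_j\in T(y_j).$$

With parameter $1/t_j$, the method moves from $y_{j+1}$ to $y_j$. It therefore runs through $y_N,y_{N-1},\dots,y_0=y_N$. □

COROLLARY 1: *For $n\ge2$, the pair $(T,\phi)$ is sound for every maximal monotone $T$ if and only if $\phi$ is homothetic.*

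Thus no fixed positive tolerance on $|\alpha_{i+1}/\alpha_i-1|$ protects a non-homothetic regularization, even if the iterates are bounded. A vanishing tolerance does, with no summability requirement.

THEOREM 3: *Let $\{x^i\}$ be a bounded sequence generated by the $\phi$-PPM, with $\alpha_{i+1}/\alpha_i\to1$. Suppose that $\inf_i\alpha_i>0$ or that $\operatorname{dom}\phi=\mathbb R^n$. Then $u^i\to0$, and all accumulation points of $\{x^i\}$ are zeros of $T$.*

*Proof:* We first show that $\{u^i\}$ is bounded. Otherwise, along a subsequence,

$$\|u^{i+1}\|\to\infty,\qquad u^{i+1}/\|u^{i+1}\|\to\nu,\qquad x^{i+1}\to a,\qquad x^i\to b.$$

Monotonicity gives $\langle\nu,a-y\rangle\le0$ for all $y\in\operatorname{dom}T$, and hence for $y=b$. Take $r>0$ with $\phi(r\nu)<\infty$. Then (2), with $y=x^i+r\nu$, gives $\langle\nu,a-b\rangle\ge r$, a contradiction.

Suppose now that $u^{i+1}\to\bar u\ne0$ and $\alpha_i\to\bar\alpha$ along a subsequence. If $\operatorname{dom}\phi=\mathbb R^n$, then $\partial\phi$ is bounded on bounded sets. So $\bar\alpha>0$ under either hypothesis, and $\alpha_{i-j}\to\bar\alpha$ for each fixed $j$.

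Let $K_0$ consist of the vectors $w$ with $\|w\|\le\sup_i\|u^i\|/\bar\alpha$ that belong to $\partial\phi(z)$ for some $\|z\|\le2\sup_i\|x^i\|$. This is a compact subset of $U$. Put

$$K=\{w\in K_0\mid\psi(w)\ge\psi(\bar u/\bar\alpha)\}.$$

Then $K$ is compact and $\nabla\psi\ne0$ on $K$.

For each $M$, pass to a further subsequence and take limits in the $M$ steps ending at $x^{i+1}$. We obtain points $y^0,\dots,y^M$ in the closure of $\{x^i\}$, and vectors $w^1,\dots,w^M\in K_0$, such that

$$y^j-y^{j-1}=\nabla\psi(w^j),\qquad\langle w^j-w^l,y^j-y^l\rangle\le0,\qquad w^M=\bar u/\bar\alpha.$$

By (4), every $w^j$ lies in $K$. A diagonal argument, as $M\to\infty$, gives an infinite bounded sequence satisfying the first two relations with $w^j\in K$. This contradicts Lemma 2. □

## 4. OPERATORS THAT ACCEPT EVERY REGULARIZATION

We now fix $T$ and let $\phi$ vary.

DEFINITION 3: A *descent cycle* for $T$ consists of points $x_0,x_1,\dots,x_N=x_0$ and vectors $v_k\in T(x_k)$ such that

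$$\langle v_k,x_{k-1}-x_k\rangle>0,\qquad k=1,\dots,N.$$

An operator without descent cycles is called *cyclically quasimonotone* [5].

The construction of $\phi$ in the next proof adapts Afriat's construction of utility functions [1] and its smoothing by Chiappori and Rochet [3]. To use it, we first have to subdivide the cycle so that its steps can be ordered.

THEOREM 4: *For a maximal monotone $T$, the following statements are equivalent:*

(i) *$T$ is cyclically quasimonotone;*

(ii) *$(T,\phi)$ is sound for every $\phi$ satisfying Assumption 2;*

(iii) *no strongly convex $C^\infty$ function $\phi$ satisfying Assumption 2 gives a nonconstant periodic sequence of the $\phi$-PPM.*

*Proof:* (i) ⇒ (ii). Let $x^i\to\bar x$ along $\mathcal K$. We may assume that no step vanishes. Then (2) gives $\langle u^{i+1},x^{i+1}-x^i\rangle>0$ for all $i$.

Suppose that $\phi(x^{i+1}-x^i)>\phi(\bar x-x^i)$ for some $i$. By (2), $\langle u^{i+1},x^{i+1}-\bar x\rangle>0$. This remains true with $x^l$ in place of $\bar x$, for large $l\in\mathcal K$. Then $x^l,x^{i+1},x^{i+2},\dots,x^l$ is a descent cycle, which is excluded.

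Hence $\phi(x^{i+1}-x^i)\le\phi(\bar x-x^i)$ for all $i$. By (F1), $x^{i+1}\to\bar x$ and $u^{i+1}\to0$ along $\mathcal K$. So $0\in T(\bar x)$.

(ii) ⇒ (iii). A nonconstant periodic sequence contains no zero of $T$, and each of its points is an accumulation point.

(iii) ⇒ (i). We turn a descent cycle into a periodic sequence, in three steps.

1. *Moving the cycle inside the domain.* The relative interior $D$ of $\operatorname{conv}\operatorname{dom}T$ is contained in $\operatorname{dom}T$ ([18], Th. 12.41). Fix $p\in D$ and $v_p\in T(p)$. For small $t>0$, let

$$z=(1-t)x_{k-1}+tp,\qquad y=(1-t)x_k+tz\in D,$$

and take $v\in T(y)$. Monotonicity gives

$$\langle v,z-y\rangle\ge(1-t)\langle v_k,z-x_k\rangle,\qquad\langle v,p-y\rangle\le\langle v_p,p-y\rangle.$$

Therefore

$$(1-t)\langle v,x_{k-1}-y\rangle\ge(1-t)\langle v_k,z-x_k\rangle-t\langle v_p,p-y\rangle.$$

As $t\to0$, the right side tends to $\langle v_k,x_{k-1}-x_k\rangle>0$, and $y\to x_k$. So replacing $(x_k,v_k)$ by $(y,v)$ leaves a descent cycle. Doing this for each vertex in turn, we may assume that the whole polygon lies in $D$.

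2. *Subdivision.* By maximality, the values of $T$ are invariant under translations orthogonal to the affine hull of $D$. Also, a monotone operator is locally bounded in the interior of its domain. Applying this within the affine hull, we see that $T$ has a bounded selection on the polygon.

For $y\in(x_{k-1},x_k)$, let $v(y)$ be this selection. At the endpoint $x_k$ of the same edge, use $v_k$. By monotonicity,

$$\langle v(y),x_{k-1}-x_k\rangle\ge\langle v_k,x_{k-1}-x_k\rangle>0.$$

Hence there is $\kappa\in(0,1)$ such that, on every edge, the cosine of the angle between $-v(y)$ and $x_k-x_{k-1}$ is at least $\kappa$.

Subdivide the edges one after another, each into finitely many pieces of distinct lengths. Make every piece of a new edge shorter than $\kappa$ times the shortest piece of the preceding edges. List the displacement vectors of all pieces by increasing length as $z_1,\dots,z_M$, and put $z_0=0$. Let $u_j=-v(y)$, where $y$ is the final point of the piece $z_j$. Then

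$$\langle u_j,z_l\rangle<\langle u_j,z_j\rangle\qquad(0\le l<j).\tag{8}$$

Indeed, $\langle u_j,z_j\rangle\ge\kappa\|u_j\|\|z_j\|>0$, and either $z_l\in[0,1)z_j$ or $\|z_l\|<\kappa\|z_j\|$.

3. *The regularization.* Put $\ell_0=0$. For $j=1,\dots,M$ in turn, use (8) to choose $\beta_j$ with

$$\max_{l<j}\langle u_j,z_l\rangle<\beta_j<\langle u_j,z_j\rangle.$$

Let $\ell_j=\mu_j(\langle u_j,\cdot\rangle-\beta_j)$, with $\mu_j>0$ so large that $\ell_j(z_j)>\ell_l(z_j)$ for all $l<j$. For $l>j$ we have $\ell_l(z_j)<0\le\ell_j(z_j)$. So $\ell_j$ is strictly the largest of these functions at $z_j$, for each $j\ge0$.

For small $\eta>0$, the strongly convex function

$$q(z)=\max_{0\le j\le M}\{\ell_j(z)+\eta\|z-z_j\|^2\}$$

therefore coincides with its $j$-th term near $z_j$. Convolve $q$ with an even smooth probability density of small support. This preserves strong convexity and changes $q$ only by a constant near each $z_j$. Subtract the value at the origin and call the result $\phi$.

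This function satisfies Assumption 2, and $\nabla\phi(z_j)=\mu_ju_j$. With parameter $1/\mu_j$ on the piece $z_j$, the $\phi$-PPM travels around the subdivided polygon. □

Subdifferentials have no descent cycles, since the function would decrease strictly around one. For $n\ge2$ there are other examples, such as $T(x)=\mu(x)x$ with $\mu(x)=2+x_1/\|x\|$ and $T(0)=0$. This continuous map is monotone because $\|x\|\|\nabla\mu(x)\|\le1\le\mu(x)$. It is not a gradient, yet $\|x\|$ would decrease strictly around a descent cycle. Such examples disappear for linear maps, and also when the right-hand side is allowed to vary (compare [6]).

COROLLARY 2: (a) *A monotone matrix $A$ forms a sound pair with every $\phi$ if and only if it is symmetric.*

(b) *For a maximal monotone $T$, the pairs $(T-y,\phi)$ are sound for all $y\in\mathbb R^n$ and all $\phi$ if and only if $T=\partial f$ for a proper lsc convex $f$.*

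*Proof:* By Theorem 4, only necessity remains.

(a) Suppose that $A$ is not symmetric. Its compression to some plane has the form $S+aJ$, with $S$ symmetric positive semidefinite, $J$ a right-angle rotation and $a>0$. Put $Q=S+\eta I$ with $\eta>0$. A nonzero solution of $\dot x=-JQx$ is periodic, and along it

$$\langle Ax,\dot x\rangle=\eta\langle x,JQx\rangle-a\langle x,Qx\rangle\le\big(\sqrt{\eta\|Q\|}-a\big)\langle x,Qx\rangle.$$

For small $\eta$ this is negative. A fine inscribed polygon is then a descent cycle.

(b) The resolvent $R=(I+T)^{-1}$ is monotone and nonexpansive, hence differentiable almost everywhere. Let $B$ be its derivative at a point $z$, and put $y=z-R(z)$. For each vector $d$, the graph of $T-y$ contains points

$$\big(R(z)+tBd+o(t),\ t(I-B)d+o(t)\big),\qquad t\downarrow0.$$

It follows that $A=B^{\mathsf T}(I-B)$ is monotone. It also follows that a descent cycle $d_0,\dots,d_N$ for $A$ would give one for $T-y$ when $t$ is small. By the proof of (a), $A$ is symmetric, and so is $B^{\mathsf T}=A+B^{\mathsf T}B$.

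A Lipschitz map on $\mathbb R^n$ with almost everywhere symmetric derivative is a gradient. Thus $R$ is a nonexpansive gradient of a convex function. By Moreau's characterization [13], such a map is the proximal map of a proper lsc convex $f$. Hence $T=\partial f$. □

## 5. AUGMENTED LAGRANGIANS

### 5.1. Separable regularizations

Penalties are usually separable, and separable homothetic functions are rare. The following is a version of a classical result of Bergson in utility theory [2]. We include a proof that allows infinite values.

PROPOSITION 1: *Let $n\ge2$ and $\phi(z)=\sum_j\phi_j(z_j)$. Then $\phi$ is homothetic if and only if there are $p>1$ and $a_j,b_j>0$ such that*

$$\phi_j(t)=a_jt^p\quad(t\ge0),\qquad\phi_j(t)=b_j|t|^p\quad(t\le0).$$

*Proof:* Sufficiency is clear. If $\phi$ is homothetic, then $\phi=\theta\circ\gamma$ for some $\theta$, where $\gamma$ is the gauge of $L_1$. Either $\operatorname{dom}\phi=\mathbb R^n$, or its closure is a multiple of $L_1$. The second case is impossible, because $L_1$ is strictly convex and $\operatorname{dom}\phi$ is a product of intervals. So $\theta$ is an increasing homeomorphism of $[0,\infty)$.

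For $t>0$, put $F_t(r)=\theta(t\theta^{-1}(r))$, so that $\phi(tz)=F_t(\phi(z))$. By separability,

$$F_t\big(\phi_1(z_1)+\phi_2(z_2)\big)=F_t(\phi_1(z_1))+F_t(\phi_2(z_2)).$$

Thus $F_t$ is additive and continuous, hence linear, and $\phi(tz)=c(t)\phi(z)$. The function $c$ is continuous and multiplicative, so $c(t)=t^p$. Strict convexity gives $p>1$. □

### 5.2. Variational inequalities

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and let $X^0$ be closed and convex. We consider the variational inequality for $F$ on $\{x\in X^0\mid g(x)\le0\}$. A *KKT pair* is a pair $(x,\lambda)\in X^0\times\mathbb R^m_+$ with $g(x)\le0$, $\langle\lambda,g(x)\rangle=0$ and

$$\langle F(x),y-x\rangle+\langle\lambda,g(y)-g(x)\rangle\ge0\quad\text{for all }y\in X^0.\tag{9}$$

For $\phi$ defined on $\mathbb R^m$, the penalty of [8] is

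$$P(y,\lambda,\alpha)=\sup_{\mu\ge0}\{\langle y,\mu\rangle-\alpha\phi(\mu-\lambda)\}.$$

We extend the associated multiplier method in the usual way (see, for example, [7]).

**Generalized augmented Lagrangian**

*Given $\lambda^i\ge0$ and $0<\alpha_i\le\tilde\alpha$, find $x^i\in X^0$ such that, with $\lambda^{i+1}=\nabla_yP(g(x^i),\lambda^i,\alpha_i)$, the pair $(x^i,\lambda^{i+1})$ satisfies (9).*

For $F=\nabla f$ this is the method of [8].

THEOREM 5: (a) *Let $\phi$ be homothetic. If $\{\lambda^i\}$ has an accumulation point, then $\limsup_i g(x^i)\le0$, and every accumulation point of $\{(x^i,\lambda^{i+1})\}$ is a KKT pair.*

(b) *Let $m\ge2$ and $\delta>0$, and suppose that $\phi$ is not homothetic. There is a problem with $F$ affine and monotone, $X^0=\mathbb R^m$ and $g(x)=x$, which has a unique KKT pair and on which the multipliers form a nonconstant periodic sequence. This occurs for a suitable $\lambda^1$ and suitable parameters in $[1,1+\delta]$.*

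*Proof:* (a) The multiplier update means that

$$g(x^i)=u^{i+1}+\nu^{i+1},\qquad u^{i+1}\in\alpha_i\partial\phi(\lambda^{i+1}-\lambda^i),$$

where $\nu^{i+1}$ is normal to $\mathbb R^m_+$ at $\lambda^{i+1}$. Adding two instances of (9) gives

$$\langle g(x^i)-g(x^l),\lambda^{i+1}-\lambda^{l+1}\rangle\le0.$$

The normal cone map is monotone, so the pairs $(\lambda^{i+1},-u^{i+1})$ form a monotone set. Extend it to a maximal monotone operator. Theorem 1 then gives $u^i\to0$. The conclusions follow by taking limits in (9) and in

$$g(x^i)\le u^{i+1},\qquad\langle\lambda^{i+1},g(x^i)\rangle=\langle\lambda^{i+1},u^{i+1}\rangle.$$

(b) Apply Theorem 2 in $\mathbb R^m$. Let $\{y^i\}$ be the periodic sequence, $\{u^i\}$ the corresponding vectors in (1), and $\Pi$ the orthogonal projection onto $E$. Then $y^{i+1}=\varepsilon^{-1}J\Pi u^{i+1}$. Choose $\lambda^*>0$ so that every $\lambda^i=\lambda^*+y^i$ is positive, and put

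$$F(x)=-\varepsilon^{-1}J\Pi x-\lambda^*,\qquad x^i=u^{i+1}.$$

Then $F(x^i)+\lambda^{i+1}=0$, which gives (9), and the update holds with $\nu^{i+1}=0$. The computation in (a), together with the strict monotonicity of $\partial\phi$, shows that no other choice of $x^i$ leads to a different multiplier.

Finally, $J\Pi$ is skew, so a KKT pair satisfies $0=\langle\lambda,x\rangle=\langle\lambda^*,x\rangle$ and $x\le0$. It must therefore be $(0,\lambda^*)$. □

Figure 1 of [8] displays the penalties generated by $t^2/2$, by $t^4/4$, by a quadratic restricted to an interval, and by $-\ln\cos t$. Used coordinatewise with $m\ge2$, the first two fall under (a). The last two, which give penalties of bounded slope, fall under (b).

### 5.3. The proximal method of multipliers

Cycles also occur in convex programming when the primal variable is regularized, as in [16].

COROLLARY 3: *Let $\phi_1,\phi_2$ satisfy Assumption 2 on $\mathbb R$, and suppose that they are not positively homogeneous of a common degree. Let $\delta>0$. There is a solvable linear program with one variable and one constraint, with Lagrangian $\mathcal L$, on which the following method has a nonconstant periodic sequence with parameters in $[1,1+\delta]$: take as $(x^{i+1},\lambda^{i+1})$ the saddle point on $\mathbb R\times\mathbb R_+$ of*

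$$\mathcal L(x,\lambda)+\alpha_i\phi_1(x-x^i)-\alpha_i\phi_2(\lambda-\lambda^i).$$

*Proof:* By Proposition 1, Theorem 2 applies to $\phi_1(z_1)+\phi_2(z_2)$. Choose $a=\pm\varepsilon$ so that $\varepsilon J(z_1,z_2)=(az_2,-az_1)$. The program $\min\{-\kappa ax\mid ax\le0\}$, with $\kappa>0$, has $\mathcal L(x,\lambda)=a(\lambda-\kappa)x$. Where $\lambda>0$, the saddle point conditions are (1) for $\varepsilon J$ in the variables $(x,\lambda-\kappa)$. For large $\kappa$, the translated cycle lies in that region. □

## 6. FINAL REMARKS

### 6.1. The role of the parameter

For a non-homothetic $\phi$, changing $\alpha_i$ changes the geometry of the method. The $\phi$-PPM then resembles a variable metric method, where it is customary to restrict the variation of the metrics [4]. In minimization, the decrease of the objective hides this effect.

There is a simple remedy when $\phi$ is supercoercive, which includes the case of a bounded domain. Replace $\alpha_i\phi$ by the epi-scaled function $\alpha_i^{-1}\phi(\alpha_i\,\cdot)$, the scaling used in [9, 14]. The step becomes $x^{i+1}-x^i=\alpha_i^{-1}\nabla\psi(u^{i+1})$. Now (4) and Lemma 2 apply with $\Psi=\psi$, and give the conclusion of Theorem 1 for every bounded positive parameter sequence.

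### 6.2. Limitations

Like Theorem 1 of [8], our positive results describe accumulation points. They do not assert that such points exist or that the whole sequence converges, and they assume exact steps. Theorem 3 needs bounded iterates. It also leaves open the case in which $\inf_i\alpha_i=0$ and $\operatorname{dom}\phi\ne\mathbb R^n$.

## APPENDIX A. PROOF OF LEMMA 3

Let $D_c=\{\psi\le c\}$ and $\bar c=\sup\{c\mid D_c\subset U\}$. The compact sets $D_c$ decrease to $\{0\}$ as $c\downarrow0$, so $\bar c>0$. Put $V=\{\psi<\bar c\}\subset U$. For $0<c<\bar c$, the set $\{\psi=c\}$ is a closed $C^1$ curve that meets each ray from the origin once.

Suppose that the lemma fails. Then $\nabla\psi(w)$ and $\nabla\psi(\tau w)$ are linearly dependent for all $w\in V\setminus\{0\}$ and $\tau\in[(1+\delta)^{-1},1)$. Both have positive inner product with $w$. By iteration, the direction of $\nabla\psi$ is constant along each ray within $V\setminus\{0\}$.

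Fix $c_0\in(0,\bar c)$ and let $k$ be the gauge of $D_{c_0}$. By the implicit function theorem, $k$ is $C^1$ off the origin, and $\nabla k(w)$ is parallel to $\nabla\psi(w/k(w))$. Hence $\nabla k$ and $\nabla\psi$ are parallel on $V\setminus\{0\}$, and $k$ is constant on each curve $\{\psi=c\}$, $0<c<\bar c$. So there are $\bar s\in(0,\infty]$ and a $C^1$ function $\omega$ such that

$$V=\{k<\bar s\},\qquad\psi=\omega\circ k\ \text{ on }V.$$

We claim that $U=V$. If $\bar c=\infty$, then $V=\operatorname{dom}\psi$ and this is clear.

If $\bar c<\infty$, the nested nonempty compact sets $D_c\setminus U$, $c>\bar c$, have a common point $\bar w$. For $0<t<1$ we have $\psi(t\bar w)\le t\bar c$, so $t\bar w\in V$. Thus $k(\bar w)=\bar s$, and $\bar w$ is a boundary point of $U$. By (F2), $\omega'(s)\to\infty$ as $s\uparrow\bar s$. Consequently $\nabla\psi$ is unbounded near every point of $\{k=\bar s\}$, and none of these points belongs to $U$. Since $U$ is convex, $U=V$.

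Let $\sigma$ be the support function of $D_{c_0}$. A conjugate may be computed over the relative interior of the domain ([15], Cor. 12.2.2), so

$$\phi(z)=\sup_{w\in U}\{\langle w,z\rangle-\omega(k(w))\}=\sup_{0\le s<\bar s}\{s\,\sigma(z)-\omega(s)\}.$$

Thus $\phi$ is a nondecreasing function of $\sigma$. Each $L_r$, $r>0$, is a compact neighborhood of the origin, so it is a positive multiple of $\{\sigma\le1\}$. Then $\phi$ is homothetic, contrary to the hypothesis. □

## REFERENCES

1. S.N. AFRIAT, The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** (1967) 67–77.
2. A. BURK (BERGSON), Real income, expenditure proportionality, and Frisch's "New methods of measuring marginal utility". *Rev. Econom. Stud.* **4** (1936) 33–52.
3. P.-A. CHIAPPORI and J.-C. ROCHET, Revealed preferences and differentiable demand. *Econometrica* **55** (1987) 687–691.
4. P.L. COMBETTES and B.C. VŨ, Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* **78** (2013) 17–31.
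5. A. DANIILIDIS and N. HADJISAVVAS, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity. *J. Math. Anal. Appl.* **237** (1999) 30–42.
6. A. DANIILIDIS and N. HADJISAVVAS, On generalized cyclically monotone operators and proper quasimonotonicity. *Optimization* **47** (2000) 123–135.
7. J. ECKSTEIN and M.C. FERRIS, Smooth methods of multipliers for complementarity problems. *Math. Programming* **86** (1999) 65–90.
8. C. HUMES Jr. and P.J. DA SILVA E SILVA, Strict convex regularizations, proximal points and augmented Lagrangians. *RAIRO Oper. Res.* **34** (2000) 283–303.
9. E. LAUDE and P. PATRINOS, *Anisotropic proximal point algorithm*. arXiv:2312.09834.
10. D. LIBERZON, *Switching in Systems and Control*. Birkhäuser, Boston (2003).
11. F.J. LUQUE, *Nonlinear Proximal Point Algorithms*. Ph.D. thesis, MIT (1984).
12. C. MIRANDA, Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital. (2)* **3** (1940) 5–7.
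13. J.-J. MOREAU, Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** (1965) 273–299.
14. K.A. OIKONOMIDIS, A. BODARD, E. LAUDE and P. PATRINOS, *Global convergence analysis of the power proximal point and augmented Lagrangian method*. arXiv:2312.12205.
15. R.T. ROCKAFELLAR, *Convex Analysis*. Princeton University Press (1970).
16. R.T. ROCKAFELLAR, Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* **1** (1976) 97–116.
17. R.T. ROCKAFELLAR, Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976) 877–898.
18. R.T. ROCKAFELLAR and R.J.-B. WETS, *Variational Analysis*. Springer-Verlag, Berlin (1998).
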